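# The Exchange Rate between Size and Noise in Generative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much network size can be replaced by input noise when a ReLU network maps $n$ uniform inputs to a distribution in dimension $d\le n$. First, for every smooth positive density that is not a polynomial of degree at most $n-d$, the optimal Wasserstein error at width $W$ and fixed depth $L\ge5$ lies between constant multiples of $W^{-(n-d+2)nL}$ and $W^{-(n-d+2)n(L-4)}$. Approximating a smooth non-affine transport map cannot beat $W^{-2L}$. Second, generating a standard normal variable to accuracy $\epsilon$ takes $\Theta(n+\log(1/\epsilon)/n)$ nodes, uniformly in $n$ and $\epsilon$. As $\epsilon\to0$, turning $d$ uniform variables into $d$ normal ones costs only an absolute constant times as much as converting one. These results answer two questions of Bailey and Telgarsky. Lastly, $d+1$ normal inputs give faster rates than any fixed number of uniform inputs.

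## 1 Introduction

A generative network has two resources: its nodes and its noise. Bailey and Telgarsky (2018) asked how far one can stand in for the other. They gave an answer for uniform targets when the noise dimension $n$ is smaller than the output dimension $d$. There, noise helps because the range of the network must fill space.

Once $n\ge d$ this obstacle disappears, and the value of further noise has remained unclear. Even for turning one uniform variable into one normal variable, their bounds on the number of nodes were $\Omega(\log(1/\epsilon))$ and $O(\log^{18}(1/\epsilon))$. They asked whether this gap can be closed, and whether $d$ parallel copies of a network are the best way to generate $d$ normal variables.

We measure error as they do.

**Definition 1.1.** The Wasserstein distance is
$$\mathcal W(\mu,\nu)=\inf_{X\sim\mu,\,X'\sim\nu}\mathbb E|X-X'|=\sup_{\operatorname{Lip}(\psi)\le1}\int\psi\,d(\mu-\nu).$$

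The results are divided among three sections.

- **Section 2: Smooth targets.** Up to a loss of four layers, each layer of width $W$ improves the optimal error by a factor of order $W^{n(n-d+2)}$. The exponent is quadratic in the noise dimension, so the benefit of noise never saturates.

- **Section 3: Normal targets.** One normal variable needs $\Theta(n+\log(1/\epsilon)/n)$ nodes. The product of size and noise is therefore of order $\log(1/\epsilon)$ until both reach $\sqrt{\log(1/\epsilon)}$. In $d$ dimensions, the parallel construction is asymptotically wasteful by a factor of order $d$.

- **Section 4: Normal noise.** The two standard noise distributions are not interchangeable. With normal noise, six layers give superpolynomial rates, and a uniform variable costs $O(\log\log(1/\epsilon))$ nodes.

Two tools may be useful elsewhere.

- **Sampling a single wave.** A smooth density is nearly a mixture of folded plane waves. A generator only has to produce one randomly chosen wave, and it can spend all of its noise on that wave.

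- **Polynomial piece lemma.** Away from a bounded number of hyperplanes, a generated distribution locally has a polynomial density of degree at most $n-d$.

The longer proofs are in the appendix.

### 1.1 Related Work

The space-filling construction of Bailey and Telgarsky was extended to histograms and general targets by Perekrestenko et al. (2020, 2021) and Mukherjee et al. (2021). Yang et al. (2022) obtained error $O((W^2L)^{-1/d})$ under moment assumptions, and Huang et al. (2026) found the worst-case rate for a fixed recurrent layer. These constructions use scalar noise and do not gain from a larger $n$.

For smooth targets, the usual method is to approximate a transport map (Lee et al., 2017; Chen et al., 2020; Zech and Marzouk, 2022). A network has at most $(W+1)^L$ affine pieces on any line. Its $L^1$ error against a fixed smooth non-affine map is consequently at least of order $W^{-2L}$; see Safran and Shamir (2017) and Petersen and Voigtlaender (2018) for this argument. Our upper bound passes this barrier for every $n\ge2$ once $L>8$. We know of no earlier matching bounds on the value of noise for $n\ge d$.

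Several ingredients are classical.

- Sampling a Fourier frequency goes back to Devroye (1989) and, for networks, Barron (1993).
- Sums of uniform variables appear in the normal generator of Marsaglia and Bray (1964). De la Fuente et al. (2025) sample band-limited densities by smoothing a grid variable.
- Our digit distributions are subdivision masks of trigonometric splines (see Dyn et al., 2003).
- We use the acceptance–complement method of Kronmal and Peterson (1981), Gaussian convolution as in Peikert (2010), and square-root-size tables like those of Daubechies et al. (2022).
- Projections of polytopes have piecewise polynomial densities (de Boor and Höllig, 1982).

The failure of the parallel construction recalls mass production for Boolean circuits (Uhlig, 1974), although the mechanism differs.

### 1.2 Notation for Neural Networks

A network alternates affine maps with the ReLU $\sigma(x)=\max(x,0)$, without skip connections. Weights are arbitrary real numbers. The depth $L$ is the number of hidden layers, and the width $W$ is the size of the largest one. The size $N$ counts all nodes, including inputs and outputs, as in Bailey and Telgarsky.

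We write $U_n$ for the uniform distribution on $[0,1]^n$, $f\#U_n$ for its pushforward, and $\mathbb T=\mathbb R/\mathbb Z$. The centered normal density of variance $u$ is $\gamma_u$.

Our constructions also use step nodes $\mathbf 1[x>0]$. Lemma B.1 removes them at the cost of doubling the width and an arbitrarily small error. It also provides three gadgets:

- A *gate* multiplies a value by a bit.
- A *lookup* applies an affine map chosen from a table.
- A *draw* turns a uniform variable into a sample from a finite distribution and an independent uniform *leftover*. Thus a draw does not use up a noise dimension.

## 2 Generating Smooth Distributions

How well can a given architecture approximate a given target $\mu$? Let $\mathcal E_\mu(n,W,L)$ be the infimum of $\mathcal W(f\#U_n,\mu)$ over networks of width at most $W$ and depth $L$.

**Definition 2.1.** A distribution is *smooth* in either of two cases.

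1. It has a positive $C^\infty$ density on $[0,1]^d$.
2. It has finite moments of all orders and a $C^\infty$ density $e^{-V}$ on $\mathbb R^d$, where for some $p\ge1$ we have $|\partial^\alpha V(x)|\le C_\alpha(1+|x|)^{p|\alpha|}$ for all $\alpha\neq0$.

Nondegenerate normal distributions and their finite mixtures are smooth.

**Theorem 2.2.** *Let $\mu$ be smooth, $n\ge d$ and $L\ge5$. There are $c,C>0$, depending only on $\mu,n,L$, such that for all $W\ge1$,*
$$c\,W^{-(n-d+2)nL}\ \le\ \mathcal E_\mu(n,W,L)\ \le\ C\,W^{-(n-d+2)n(L-4)}.$$
*The lower bound assumes that the density is not a polynomial of degree at most $n-d$, and it also holds for $L<5$. Both bounds hold in total variation with $n-d+1$ in place of $n-d+2$.*

Noise enters the exponent twice. It lets the network resolve $W^{nL}$ pieces, and it raises the polynomial degree of the density on each piece to $n-d$. For $n<d$, the lower bound of Bailey and Telgarsky has exponent $n/(d-n)$ per layer. The two formulas meet at $n=d-1$.

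### 2.1 Constructions from Waves

Let $\tau_\lambda:\mathbb T\to[0,1]$ be the tent map that rises linearly from $0$ to $1$ on $[0,\lambda]$ and falls linearly to $0$ on $[\lambda,1]$. We use $\lambda=1/2$ and $\lambda=2/3$. Both maps are 3-Lipschitz.

**Definition 2.3.** Fix one of these maps $\tau$. The *wave* with offset $a\in\mathbb R^d$, sides $h\in(0,1]^d$, frequency $k\in\mathbb Z^d$ and phase $\theta\in[0,1)$ is the law of
$$\big(a_i+h_i\tau(X_i)\big)_{i\le d}.$$
Here $X\in\mathbb T^d$ has density $1+\frac12\cos2\pi(k\cdot x+\theta)$ if $k\ne0$, and is uniform if $k=0$.

Most of our network computes a random phase that does not depend on the target.

**Lemma 2.4.** *Let $r=n-d\ge0$. For integers $B\ge2$ and $\ell\ge1$, put $M=B^{n\ell}$. A network with $\ell$ layers of width $O(nB)$ maps $U_n$ to independent variables $Y\sim U_d$ and $Z\in[-1,1]$ such that*
$$g(x):=2\,\mathbb P[\cos2\pi(x+Z)>0]=1+\tfrac12\cos2\pi x+\Delta(x).$$
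*Here $\|\Delta\|_{L^2(\mathbb T)}\le M^{-(r+1)}$, and $\Delta$ has a periodic antiderivative bounded by $\frac13M^{-(r+2)}$.*

The function $g$ is a randomly shifted square wave, averaged over the shift. Each layer draws one digit of $Z$ from each noise coordinate. The digits cancel all harmonics strictly between $1$ and $4M-1$. The $r$ spare leftovers then damp the harmonics that remain.

This one phase serves every wave.

**Lemma 2.5.** *Given a wave with $k\neq0$, let $i$ be the first index with $k_i\ne0$ and put $v=\mathbf e_i/(2k_i)$. If $k=0$, put $v=0$. Define*
$$X=\begin{cases}Y&\text{if }\cos2\pi(k\cdot Y+\theta+Z)>0,\\ Y+v \bmod 1&\text{otherwise.}\end{cases}$$
*Then the law of $(a_j+h_j\tau(X_j))_j$ is within $M^{-(r+2)}$ of the wave in Wasserstein distance, and within $M^{-(r+1)}$ in total variation.*

*Proof.* The case $k=0$ is exact. Otherwise put $z=k\cdot x+\theta$. We have $k\cdot v=\frac12$, and $g(z)+g(z-\frac12)=2$ almost everywhere. So the density of $X$ at $x$ is
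$$\tfrac12g(z)+1-\tfrac12g(z-\tfrac12)=g(z).$$
It differs from the desired density by $\Delta(k\cdot x+\theta)$, which gives the total variation bound. A 1-Lipschitz test function pulls back to a 3-Lipschitz function on $\mathbb T^d$. Integrating by parts in $x_i$ gives the Wasserstein bound. ∎

By convexity, the same bounds hold for a mixture when the wave is chosen independently of $(Y,Z)$. It remains to express the target as such a mixture. The asymmetric tent makes this possible without boundary conditions on the density.

**Lemma 2.6.** *Let $\mu$ be smooth. For each $K$ there is a mixture of $O(K)$ waves whose distance from $\mu$, in both metrics, is $O(K^{-\kappa})$ for every $\kappa$. The waves use $\tau_{2/3}$, have the same sides, and satisfy $|k|_\infty\le K$.*

*Proof of the upper bound in Theorem 2.2.* We may assume that $W$ is large. Take $K=\lceil\sqrt W\rceil$, $\ell=L-4$, and $B=\lfloor c'W\rfloor$ for a small constant $c'$. Follow the network of Lemma 2.4 with four layers.

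1. Draw a wave from the mixture using $Y_1$, and replace $Y_1$ by the leftover. This layer supplies $a,\theta,v$ and the binary digits of each $k_i+K$.
2. Compute $k\cdot Y$ with gates. Compute every $\tau(Y_i)$ and $\tau(Y_i+v_i)$.
3. Evaluate the test in Lemma 2.5. It is a function of $k\cdot Y+\theta+Z$ with $O(dK)$ constant pieces.
4. Use gates to select $\tau(X_i)$.

The output is affine in the last layer. The width is $O(nB)+O(K)$, which is at most $W$ even after the steps are removed. The Wasserstein error is $B^{-(n-d+2)n(L-4)}+O(W^{-\kappa/2})$ for every $\kappa$. The total variation bound follows in the same way. ∎

### 2.2 Lower Bounds from Polynomial Pieces

When $n\ge d$, the support of the generated distribution gives no obstruction, so we examine its density. For hidden layers of widths $n_1,\dots,n_L$, put
$$Q=3^n\prod_{i=1}^L\min\{3^{n_i},(2n_i+1)^n\}.\tag{1}$$

**Lemma 2.7.** *There is a union of at most $Q$ hyperplanes in $\mathbb R^d$ outside which $\partial_u^q(f\#U_n)=0$ in the sense of distributions, for every direction $u$ and every $q\ge n-d+1$.*

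Most cells of a fine grid miss these hyperplanes. On each such cell, a test function can distinguish the target from a polynomial.

**Lemma 2.8.** *Let $q\ge n-d+1$. Suppose that $\mu$ has a $C^q$ density $\rho$ on a cube of side $h\le1$ with an edge parallel to a unit vector $u$. Suppose also that $|\partial_u^q\rho|\ge\lambda>0$ there. With $\Lambda=2\pi(q+2)dQ/h$,*
$$\mathcal W(f\#U_n,\mu)\ge\frac{\lambda(h/2)^d}{(q+3)\sqrt d}\,\Lambda^{-(q+1)},\qquad \operatorname{TV}(f\#U_n,\mu)\ge\frac{\lambda(h/2)^d}{2(q+3)}\,\Lambda^{-q}.$$

*Proof of the lower bound in Theorem 2.2.* Take $q=n-d+1$. The density is not a polynomial of degree below $q$, so some directional derivative of order $q$ is bounded away from zero on a small cube. Apply Lemma 2.8 with $Q\le3^n(3W)^{nL}$. ∎

## 3 From Uniform Noise to Normal Distributions

We now let the depth and noise dimension vary with the accuracy. Let $N(n,d,\epsilon)$ be the least size of a network that maps $U_n$ to within Wasserstein distance $\epsilon$ of the standard normal distribution on $\mathbb R^d$. Write $m=\ln(1/\epsilon)$.

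**Theorem 3.1.** *There are absolute constants $c,C>0$ such that for all $n\ge d\ge1$ and $m\ge1$,*
$$c\Big(n+\frac m{n-d+1}\Big)\ \le\ N(n,d,\epsilon)\ \le\ C\Big(n+\frac m{n-d+1}+d^C\sqrt m\Big).$$
*For $d=1$, the upper bound is attained with depth $O(1+m/n^2)$.*

Since $\sqrt m\le n+m/n$, the bounds match throughout the univariate case.

**Corollary 3.2.** *With absolute constants,*
$$N(n,1,\epsilon)=\Theta\Big(n+\frac{\log(1/\epsilon)}n\Big).$$
*In particular, one input requires $\Theta(\log(1/\epsilon))$ nodes. The best choice of $n$ requires $\Theta(\sqrt{\log(1/\epsilon)})$ nodes, and constant depth then suffices.*

By contrast, Theorem 2.2 shows that constant depth and a constant number of inputs require $\epsilon^{-\Omega(1)}$ nodes.

Now consider $d$ univariate networks in parallel. Each must have error at most $\epsilon$, so together they use at least $cdm$ nodes. Sharing does better.

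**Corollary 3.3.** *For every $d$ and all sufficiently small $\epsilon$, we have $N(d,d,\epsilon)=\Theta(\log(1/\epsilon))$, with constants independent of $d$. The parallel construction is suboptimal by a factor of order $d$.*

### 3.1 Constructions for the Normal Distribution

A table with $K$ entries costs $O(\sqrt K)$ nodes. We therefore need a mixture of waves that can be sampled using tables of size linear in $m$.

Let $t=b^2\ge200d$, with $b$ an integer. Call a quantity *negligible* if it is at most $t^{O(1)}e^{-t}$, with absolute constants. A *ripple* is the law of $o+h\tau_{1/2}(X)$, where $o\in\mathbb R$, $h\in\{1,4t\}$, and $X\in\mathbb T$ has density
$$1+\frac{\varsigma}{8d}\cos2\pi kx,\qquad \varsigma=\pm1,\quad k\in\{1,\dots,2t\}.$$
Set
$$P=t^4,\qquad s=100\,d\,b\,P,\qquad A=2bs,\qquad p_a=\gamma_{s^2}(a).$$
For integers $-A\le a<A$, define
$$w(a,\pm)=\tfrac12\big(p_a\pm P(p_a-p_{a-1})\big).$$
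Divide these integers into $400dt$ *blocks* of $P$ consecutive integers.

**Lemma 3.4.** *The weights $w(a,\pm)$ are positive, and any two in the same block have ratio at most $e^{1/(10d)}$. Moreover, there are densities $\rho_+$ and $\rho_-$, each a mixture of $O(t)$ ripples, with the following property. The mixture of the translates $\rho_\pm(\cdot-a)$, with weights proportional to $w(a,\pm)$, has negligible Wasserstein distance from $\gamma_{s^2+t}$.*

There are many weights, but each can be evaluated with a constant number of small lookups. Appendix A.6 uses this to choose one ripple per coordinate. It then expands the product of the $d$ ripples as a mixture of waves. The expensive phase $Z$ is computed only once, which explains Corollary 3.3.

### 3.2 Lower Bounds for the Normal Distribution

*Proof of the lower bound in Theorem 3.1.* Clearly $N\ge n+d$. Let $q$ be the even member of $\{n-d+1,n-d+2\}$, and put $h=(q+1)^{-1/2}$.

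For a standard normal $G$, we have $\sqrt{2\pi}\,\gamma_1(x)=\mathbb E\cos(xG)$. Thus, for $|x|\le h$,
$$\sqrt{2\pi}\,|\gamma_1^{(q)}(x)|=|\mathbb E\,G^q\cos(xG)|\ge\mathbb EG^q\cdot\big(1-\tfrac12(q+1)x^2\big)\ge\tfrac12.$$
Lemma 2.8 therefore applies on $[0,h]^d$ with $\lambda=9^{-d}$. Since $Q\le3^N$, taking logarithms gives
$$m\le O(d\log(q+1))+(q+1)\big(N\ln3+O(\log(qd))\big)=O(qN).\qquad∎$$

## 4 From Normal Noise to Other Distributions

Do the same limits apply to normal inputs? They do not, because Lemma 2.7 relies on the noise density being piecewise polynomial.

**Theorem 4.1.** *Suppose the inputs are independent standard normal variables.*

1. *One input and $O(\log\log(1/\epsilon))$ nodes generate $U_1$ to accuracy $\epsilon$.*
2. *For every smooth $\mu$ on $\mathbb R^d$ and every $\kappa$, a network with $d+1$ inputs and six layers of width $W$ achieves error $O(W^{-\kappa})$.*

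The first part improves the $O(\log^5(1/\epsilon))$ bound of Bailey and Telgarsky. It uses the classical fact that a wrapped normal is nearly uniform.

*Proof.* Let $G$ be an input and let $b$ be a power of two. By Poisson summation, $bG\bmod2$ is within $O(e^{-\pi^2b^2/2})$ of uniform in total variation. Clip $G$ to $[-b,b]$, rescale to $[0,1]$, and apply the symmetric tent map $\log_2(2b^2)$ times. Unless $|G|>b$, the result is $\operatorname{dist}(bG+b^2,2\mathbb Z)$. The error is $O(e^{-b^2/2})$ and the size is $O(\log b)$. This proves the first part.

For the second, compute the same function of each of $d$ inputs in one layer, with $b^2$ a small multiple of $W$. This produces $Y\sim U_d$ up to total variation $e^{-\Omega(W)}$.

In the next layer, run the construction of Appendix A.1 with a single digit, taking $M=B$ to be a small multiple of $W$. Replace the term involving the spare leftovers in (2) by $G_{d+1}/10$. The last factor in (3) becomes $e^{-\pi^2l^2/50}$. It exceeds $\frac12$ at $l=1$, so we can still arrange $\hat g(1)=\frac14$. All coefficients of $\Delta$ have $|l|\ge3M$, so $\|\Delta\|_\infty=e^{-\Omega(W^2)}$.

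Finish with the four layers of Section 2.1, evaluating the test on arguments up to a small multiple of $W$. The argument leaves this range with probability $e^{-\Omega(W^2)}$. The output always lies in a set of diameter $O(W)$, so these exceptional events contribute exponentially small error. ∎

## 5 Conclusions and Future Work

Noise beyond the output dimension keeps improving a generator, and we have found the exponent it contributes per layer. For a normal variable, we have found the whole tradeoff up to constants.

Some gaps remain. We do not know whether the loss of four layers in Theorem 2.2 can be removed. Theorem 3.1 need not be tight when $d^C\sqrt m$ dominates, and we have no matching lower bound for the first part of Theorem 4.1.

Our results also count nodes and allow arbitrary weights. The network with $O(\sqrt m)$ nodes has $O(m)$ nonzero weights, and its approximate steps are steep. It would be useful to know how much of the tradeoff survives under a Lipschitz constraint, and whether training finds any of it.

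## A Omitted proofs

### A.1 Proof of Lemma 2.4

Put $\delta=1/(4M)$, $\alpha=2\pi\delta$, and $\alpha_j=B^j\alpha$ for $0\le j<n\ell$. Take independent integer digits $T_j$ with
$$\mathbb P[T_j=z]\ \propto\ \sin\big((B-|z|)\alpha_j\big),\qquad |z|<B.$$
These weights are positive because $B\alpha_j\le\pi/2$. Let $\zeta$ be an independent bit with mean $\varpi\in[0,\frac12]$, to be chosen below.

Each layer draws one digit from each of the $n$ noise coordinates and carries a running sum. The bit $\zeta$ is drawn jointly with $T_0$. This takes width $O(nB)$. The final leftovers $V_1,\dots,V_n$ are uniform, and independent of each other, the digits and $\zeta$. Set $Y=(V_1,\dots,V_d)$ and
$$Z=Z_0+\frac\zeta2+\delta\sum_{i>d}\big(V_i-\tfrac12\big),\qquad Z_0=\delta\sum_jB^jT_j.\tag{2}$$
Since $|Z_0|<\frac14$ and $r\le M$, we have $|Z|\le1$.

Let $D_B(x)=\sin(Bx/2)/\sin(x/2)$. This is the sum of $e^{iux}$ over $u=-\frac{B-1}2,\dots,\frac{B-1}2$. Multiplying two such sums gives
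$$D_B(x+y)D_B(x-y)=\sum_{|z|<B}\frac{\sin((B-|z|)y)}{\sin y}\,e^{izx}.$$
Hence $\mathbb Ee^{ixT_j}=D_B(x+\alpha_j)D_B(x-\alpha_j)/D_B(\alpha_j)^2$. The product $\prod_jD_B(B^jx)$ telescopes to $D_M(x)$, so
$$\chi(l):=\mathbb Ee^{2\pi ilZ_0}=\frac{D_M((l+1)\alpha)\,D_M((l-1)\alpha)}{D_M(\alpha)^2}.$$

For odd $l$, one of $l\pm1$ equals $4u$ with $u$ an integer. The factor $D_M(4u\alpha)=\sin(\pi u)/\sin(\pi u/M)$ vanishes unless $M$ divides $u$. Thus $\chi(l)=0$ for odd $l\not\equiv\pm1\pmod{4M}$. Also $\chi$ is even and $4M$-periodic, and
$$\chi(1)=M\tan(\alpha/2)\ge\pi/4.$$

Write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. The square wave $2\cdot\mathbf 1[\cos2\pi x>0]$ has Fourier coefficients $\operatorname{sinc}(l/2)$. Therefore $\hat g(0)=1$, the other even coefficients vanish, and for odd $l$,
$$\hat g(l)=(1-2\varpi)\operatorname{sinc}(l/2)\,\chi(l)\operatorname{sinc}(l\delta)^r.\tag{3}$$
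We have $\operatorname{sinc}(\frac12)\chi(1)\ge\frac12$ and $\operatorname{sinc}(\delta)^r\ge1-r\pi^2\delta^2/6\ge\frac12$. We can therefore choose $\varpi$ so that $\hat g(\pm1)=\frac14$.

The remaining frequencies are $l=\pm(4Mj\pm1)$ with $j\ge1$. At these frequencies $|\sin(\pi l\delta)|=\sin(\pi\delta)$ and $|l|\ge3Mj$. Equation (3) gives $|\hat g(l)|=\frac14|l|^{-(r+1)}$. By Parseval's identity,
$$\|\Delta\|_2^2\le\tfrac14\sum_{j\ge1}(3Mj)^{-2(r+1)}\le M^{-2(r+1)}.$$
The termwise antiderivative is bounded by $\frac1{2\pi}\sum_{j\ge1}(3Mj)^{-(r+2)}\le\frac13M^{-(r+2)}$. ∎

### A.2 Proof of Lemma 2.6

**Unfolding.** The map $\tau_{2/3}$ sends a density $F$ on $\mathbb T$ to
$$(\mathcal TF)(x)=\tfrac23F(2x/3)+\tfrac13F(1-x/3).$$
We construct a linear right inverse $C^\infty[0,1]\to C^\infty(\mathbb T)$ of $\mathcal T$ that is bounded in every $C^s$ norm.

Seeley (1964) provides a linear extension operator $C^\infty[0,1]\to C^\infty[-1,2]$ that is bounded in every $C^s$ norm. Extend a given $\phi$ in this way. For $z\in\{0,1\}$ and $x\in[-1,2]$, put
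$$u_z(x)=\tfrac32\sum_{j\ge0}(-\tfrac12)^j\,\phi\big(z+(-\tfrac12)^j(x-z)\big).$$
The series converges with all derivatives, and telescoping gives
$$\tfrac23u_z(x)+\tfrac13u_z\big(z-\tfrac12(x-z)\big)=\phi(x).\tag{4}$$
Fix a smooth cutoff $\vartheta$ on $[0,1]$ that equals $1$ near $0$ and $0$ near $1$. For $x\in[0,1]$, define
$$F(1-x/3)=\vartheta(x)u_0(-x/2)+(1-\vartheta(x))\,u_1\big((3-x)/2\big),$$
$$F(2x/3)=\tfrac32\phi(x)-\tfrac12F(1-x/3).$$
Then $\mathcal TF=\phi$. By (4), $F(y)=u_0(3y/2)$ on both sides of $y=0$, and $F(y)=u_1(3y/2)$ on both sides of $y=2/3$. So $F$ is smooth on the circle. The norm bounds follow from the formulas.

**Nearly constant densities.** In $d$ variables, let $\|\cdot\|_s$ be the largest supremum norm of a derivative of order at most $s$ in each variable. Let $\phi$ be a smooth density on $[0,1]^d$. Apply the right inverse to $\phi-1$ in each variable, and add $1$.

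Since $\mathcal T$ preserves constants and integrals, we obtain a function $F$ of mean one on $\mathbb T^d$ that folds to $\phi$. It satisfies $\|F-1\|_s\le C_s\|\phi-1\|_s$. Hence, for $k\ne0$,
$$|\hat F(k)|\le C_s'\|\phi-1\|_s\prod_i(1+|k_i|)^{-s}.\tag{5}$$
If the norm with $s=2$ is small enough, then $\sum_{k\ne0}|\hat F(k)|\le\frac12$. The expansion
$$F(x)=1+\sum_{k\ne0}|\hat F(k)|\cos2\pi(k\cdot x+\theta_k)$$
then expresses $\phi$ as a mixture of waves. Frequency $k\ne0$ has weight $2|\hat F(k)|$, and $k=0$ has the remaining weight.

**Localization.** Fix a small $c_0>0$. In the first case of Definition 2.1, tile $[0,1]^d$ with equal cubes of side between $c_0/2$ and $c_0$.

In the second case, condition $\mu$ on $[-R,R]^d$, where $R=K^{1/(2(p+1)d)}$. Because all moments are finite, this costs $O(K^{-\kappa})$ for every $\kappa$ in both metrics. Tile this box with equal cubes of side between $c_0R^{-p}/2$ and $c_0R^{-p}$.

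In both cases there are $O(\sqrt K)$ cubes. On each, the conditional density rescaled to $[0,1]^d$ satisfies $\|\phi-1\|_s\le C_s''c_0$, uniformly in the cube and in $K$. For small enough $c_0$, each is a mixture of waves.

Move the weight of all frequencies with $|k|_\infty>K^{1/(2d)}$ to $k=0$. This leaves $O(K)$ waves. By (5), the weight moved is $O(K^{-\kappa})$ for every $\kappa$. Mass moves only within a cube, so this bounds both errors. ∎

### A.3 Proof of Lemma 2.7

For $x\in[0,1]^n$, record the signs in $\{-,0,+\}$ of every $x_i$, every $1-x_i$, and every preactivation. A *cell* is a nonempty set of all points with a given record.

Fixing a record replaces each preactivation by an affine function of $x$. By induction over the layers, the cell is exactly the set where these affine functions have the recorded signs. It is therefore a relatively open polytope on which $f$ is affine. The same induction applies when some strict signs are changed to zero, because both branches of the ReLU agree at zero. Hence the relative interior of each facet of a cell is again a cell.

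Let $S(w,n)$ be the largest number of sign patterns of $w$ affine functions in dimension at most $n$. Adding a function splits only patterns that meet its zero set, so $S(w,n)\le S(w-1,n)+2S(w-1,n-1)$. Thus
$$S(w,n)\le\sum_{j\le n}2^j\binom wj\le\min\{3^w,(2w+1)^n\}.$$
Starting from the $3^n$ faces of the cube and refining layer by layer gives at most $Q$ cells.

Call a cell *flat* if its image lies in a hyperplane. Choose one such hyperplane for each flat cell, and let $\Omega$ be the complement of their union. For a cell $F$, let $\nu_F$ be the pushforward of its $(\dim F)$-dimensional volume. If $F$ is flat, then $\nu_F$ vanishes on $\Omega$.

If $F$ is not flat, the linear part of $f|_F$ maps some tangent vector $v$ to $u$. For a test function $\psi$, the divergence theorem gives
$$\int_F(\partial_u\psi)\circ f=\int_F\partial_v(\psi\circ f)=\sum_{F'}\langle v,\mathbf n_{F'}\rangle\int_{F'}\psi\circ f,$$
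where $F'$ ranges over the facets and $\mathbf n_{F'}$ is the outward normal. So $\partial_u\nu_F$ is a linear combination of the $\nu_{F'}$.

Every cell of dimension below $d$ is flat. By induction on dimension, $\partial_u^q\nu_F=0$ on $\Omega$ whenever $q\ge\dim F-d+1$. Finally, $f\#U_n$ is the sum of $\nu_F$ over the cells of dimension $n$. ∎

### A.4 Proof of Lemma 2.8

Use coordinates aligned with the cube, with $u$ first. Divide the cube into $J^d$ subcubes, where $J=2dQ$.

A hyperplane meets at most $dJ^{d-1}$ open subcubes. Indeed, along the coordinate in which its normal is largest, it meets at most $d$ subcubes in each column. So at least half of the open subcubes avoid all hyperplanes of Lemma 2.7.

On each of these subcubes, with local coordinates $y\in[0,1]^d$, put
$$\Psi=\sin^{q+2}(\pi y_1)\prod_{i=2}^d\sin(\pi y_i).$$
Put $\Psi=0$ elsewhere, and let $\psi=\partial_u^q\Psi$. The function $\psi$ vanishes on the subcube boundaries. Since $\Lambda=\pi(q+2)J/h$, differentiation gives
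$$\|\psi\|_\infty\le\Lambda^q,\qquad\operatorname{Lip}(\psi)\le\sqrt d\,\Lambda^{q+1}.$$

By shrinking and mollifying each bump, $\psi$ is a uniform limit of $q$th derivatives of test functions supported inside these subcubes. Lemma 2.7 therefore gives $\int\psi\,d(f\#U_n)=0$.

On the other hand, $\partial_u^q\rho$ has constant sign on the cube. Integrating by parts and using $\sin\pi y\ge2\min(y,1-y)$, we get
$$\Big|\int\psi\,d\mu\Big|=\Big|\int\Psi\,\partial_u^q\rho\Big|\ge\lambda\cdot\frac{h^d}2\cdot\frac{2^{1-d}}{q+3}.$$
Divide by $\operatorname{Lip}(\psi)$ for the Wasserstein bound and by $2\|\psi\|_\infty$ for the total variation bound. ∎

### A.5 Proof of Lemma 3.4

**The weights.** Within a block, $\ln p_a$ varies by at most $PA/s^2=1/(50d)$. Also $|\ln(p_{a-1}/p_a)|\le(A+\frac12)/s^2$, so $P|1-p_{a-1}/p_a|\le1/(40d)$. The weights are thus positive. Their ratios within a block are at most
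$$e^{1/(50d)}\,\frac{1+1/(40d)}{1-1/(40d)}\le e^{1/(10d)}.$$

**A local correction.** Write $\approx$ for equality up to a uniformly negligible error. For $u\ge1$, Poisson summation gives
$$\sum_{j\in\mathbb Z}\gamma_u(x-j)=1+O(e^{-2\pi^2u}).\tag{6}$$
With $u=s^2t/(s^2+t)\ge t/2$, we have
$$p_a\gamma_t(x-a)=\gamma_{s^2+t}(x)\,\gamma_u\Big(a-\frac{s^2x}{s^2+t}\Big).$$
Hence $\gamma_{s^2+t}(x)\approx\sum_{a\in\mathbb Z}p_a\gamma_t(x-a)$.

Put $H=2t$, $I=[-H,H)$ and $\Pi=\mathbf 1_I/(2H)$. Define
$$S(x)=\sum_{j\ge0}\gamma_t(x-j),\qquad R(x)=\sum_{j\ge0}\Pi(x-j),\qquad D=S-R.$$
The function $D$ is bounded, and $D(x)-D(x-1)=\gamma_t(x)-\Pi(x)$. Summation by parts gives
$$\gamma_{s^2+t}(x)\approx\sum_{a\in\mathbb Z}\big[p_a\Pi(x-a)+(p_a-p_{a-1})D(x-a)\big].\tag{7}$$

The staircase $R$ is constant between consecutive integers. It equals $0$ to the left of $I$ and $1$ to the right, and its mean on $I$ is $\beta_0=(2H+1)/(4H)$. By (6) and the tail bound $e^{-H^2/(2t)}=e^{-2t}$, we have $D\approx0$ outside $I$.

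On $I$, the same tail bound gives $S\approx\tilde S$, where $\tilde S$ sums $\gamma_t(x-j)$ over $j\in\{0,\dots,2H\}+4H\mathbb Z$. The function $\tilde S$ is $4H$-periodic, is even about $-H$, and has mean $\beta_0$. It is a periodic measure convolved with $\gamma_t$, so
$$\tilde S=\beta_0+\sum_{k\ge1}\beta_kc_k,\qquad c_k(x)=\cos\frac{\pi k(x+H)}{2H},\qquad|\beta_k|\le2e^{-\pi^2k^2/(32t)}.$$
The terms with $k>2t$ are negligible, since $\pi^2/8>1$. Thus, on all of $\mathbb R$,
$$D\approx D_0:=\Big(\beta_0-R+\sum_{k=1}^{2t}\beta_kc_k\Big)\mathbf 1_I,\qquad\int D_0=0.$$

Set $\rho_\pm=\Pi\pm D_0/P$. Since $A^2/(2s^2)=2t$, we may restrict (7) to $-A\le a<A$. This yields
$$\gamma_{s^2+t}(x)\approx\sum_{a,\pm}w(a,\pm)\,\rho_\pm(x-a).$$
The right side is supported in $|x|\le A+H=t^{O(1)}$. Outside this interval, the left side has negligible mass and first absolute moment. So the absolute difference has negligible integral against $1+|x|$. This bounds both the normalization error and the Wasserstein error.

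**The ripples.** Put $\eta=2H/P=4t^{-3}$ and $\lambda_k=8d\eta|\beta_k|$ for $1\le k\le2t$. Then $\sum_k\lambda_k\le128d/t^2\le\frac12$. On $I$,
$$2H\rho_\pm=\sum_k\lambda_k\Big(1\pm\frac{\operatorname{sgn}\beta_k}{8d}\,c_k\Big)+\Big[1-\sum_k\lambda_k\pm\eta(\beta_0-R)\Big].$$
Each nonzero term of the first sum is a multiple of a ripple density on $I$. The bracket is nonnegative and constant on each of the $4t$ unit intervals. A uniform distribution on a unit interval is the average of two ripples of opposite sign. Hence $\rho_\pm$ are densities, and each is a mixture of $O(t)$ ripples. ∎

### A.6 Proof of the upper bound in Theorem 3.1

Let $t=b^2$ be the least square at least $C_0(m+d)$, where $C_0\ge200$ is a large absolute constant. We generate $d$ independent copies of the mixture in Lemma 3.4, scaled by $(s^2+t)^{-1/2}$. After scaling, all ripples have length at most one.

**Step 1: the phase.** Put $n'=\max(d,n-1)$. Apply Lemma 2.4 to $n'$ inputs, with
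$$B=2,\qquad\ell=\Big\lceil\frac{2t}{n'(n'-d+2)}\Big\rceil.$$
The Wasserstein error in Lemma 2.5 is then at most $4^{-t}$.

We also need one variable $\xi$ independent of $(Y,Z)$. If $n>d$, use the remaining input. If $n=d$, draw fair bits from all $d$ coordinates of $Y$ for $\lceil2t/d\rceil$ further layers, keeping the leftovers. These bits form a variable $\xi$ that is uniform on a grid in $[0,1]$ of spacing at most $4^{-t}$.

This step uses $O(n+t/(n-d+1))$ nodes. Afterwards only $Y$, $Z$ and $\xi$ are retained. Every later draw uses $Y_1$ and replaces it by the leftover. So the wave that we choose is independent of the final pair $(Y,Z)$.

**Step 2: the translates.** For each coordinate, draw a block with probability proportional to its total weight. Then draw two independent uniform candidates $(a,\pm)$ from that block. Since $P=b^8$, a candidate consists of eight base-$b$ digits and a sign.

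For each first candidate, divide its weight by the mean weight of its block. Let $\Gamma$ be the product of these $d$ ratios. Lemma 3.4 gives $e^{-1/10}\le\Gamma\le e^{1/10}$, and $\Gamma$ has mean one given the blocks. Keep all the first candidates if $\xi<\Gamma-\frac12$, and otherwise keep all the second candidates.

If $\xi$ is uniform on $[0,1]$, rejection has probability $\frac12$ given the blocks. A tuple with ratio $\Gamma$ is therefore output with conditional probability
$$(2P)^{-d}\big[(\Gamma-\tfrac12)+\tfrac12\big]=(2P)^{-d}\,\Gamma,$$
which is the required law. Using the grid costs at most $4^{-t}$ in total variation. Since the output has diameter $t^{O(1)}$, the resulting Wasserstein error is negligible.

The network can compute $\Gamma$ exactly. The integer $a+A<2A\le b^{13}$ has 13 base-$b$ digits, each extracted with $O(b)$ step nodes. Both $\ln p_a$ and $\ln p_{a-1}$ are quadratic polynomials in these digits. Thus $p_a$ and $p_{a-1}$ are products of $O(1)$ factors, each depending on at most two digits. Multiplying a stored value by $w(a,\pm)$ therefore takes $O(1)$ gates and lookups of size $b^2=t$. Dividing by the block mean takes one lookup of size $400dt$.

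**Step 3: the ripples.** For each coordinate, draw a ripple from $\rho_+$ and a ripple from $\rho_-$. Keep the one that matches the sign from Step 2. Its offset, length, frequency $k_i$ and sign $\varsigma_i$ come from lookups of size $O(t)$.

**Step 4: the wave.** Before folding, the product of the ripples has density
$$\prod_i\Big(1+\frac{\varsigma_i}{8d}\cos2\pi k_ix_i\Big)=\sum_{\omega\in\{-1,0,1\}^d}(16d)^{-|\omega|}\Big(\prod_{\omega_i\ne0}\varsigma_i\Big)\cos\Big(2\pi\sum_i\omega_ik_ix_i\Big),$$
where $|\omega|$ counts nonzero entries. For each $\omega\ne0$, we must therefore choose frequency $(\omega_ik_i)_i$ with probability $2(16d)^{-|\omega|}$. The phase is $0$ or $\frac12$, according to the product of signs.

Draw the $\omega_i$ independently, giving each of $\pm1$ probability $1/(4d)$. The probability $\pi_\omega$ of a vector depends only on $|\omega|$, and $\pi_\omega\ge\frac12(4d)^{-|\omega|}$. Keep a nonzero $\omega$ with probability
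$$2(16d)^{-|\omega|}/\pi_\omega\le4^{1-|\omega|}\le1.$$
In all other cases use frequency zero. To implement this, draw one coin for each value of $|\omega|$ and select the relevant coin with gates.

**Step 5: the output.** Apply Lemma 2.5, writing $k$ for the chosen frequency. The products $k_iY_i$, the shift $v$, and the final scalings use gates and lookups of size $O(t)$. The test is the parity of the integer part of $2(k\cdot Y+\theta+Z)+\frac12$. This number has magnitude $O(dt)$. The interval search of Lemma B.1 finds its integer part, and a lookup gives the parity.

**Size and error.** Steps 2–5 use $d^{O(1)}$ gadgets and carry $d^{O(1)}$ values. Each gadget has $O(1)$ layers and $O(\sqrt{dt})$ nodes. Since $t=O(m+d)$ and $d\le n$, the total size is
$$O\Big(n+\frac m{n-d+1}+d^{O(1)}\sqrt m\Big).$$
For $d=1$, Steps 2–5 have constant depth, and Step 1 has depth $O(1+m/n^2)$.

All errors are negligible, so their sum is below $\epsilon/2$ when $C_0$ is large. Removing the step nodes completes the proof. ∎

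## B Additional Lemma

**Lemma B.1.** *Networks with ReLU and step nodes can perform the following operations exactly on bounded arguments, apart from conventions at interval endpoints.*

1. *One layer with $O(K)$ nodes computes any family of univariate piecewise affine functions with $K$ common breakpoints. Jumps are allowed. One layer with $O(1)$ nodes carries a value forward or multiplies it by a bit.*
2. *Given an index $j\in\{0,\dots,K-1\}$ and a value $x$, $O(1)$ layers with $O(\sqrt K)$ nodes compute $\alpha_jx+\beta_j$ for any fixed table. The same resources locate $x$ among $K$ fixed consecutive intervals.*
3. *A draw from a distribution on $K$ values takes either one layer with $O(K)$ nodes, or $O(1)$ layers with $O(\sqrt K)$ nodes. In the first case, every function of the drawn value is affine in that layer.*

*For uniform or normal inputs, the step nodes can be removed by at most doubling each layer. The output law changes by an arbitrarily small amount in both Wasserstein distance and total variation.*

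*Proof.* For the first part, place one ReLU and one step at each breakpoint. Carry values using $x=\sigma(x)-\sigma(-x)$. If $|x|\le C$ and $z\in\{0,1\}$, then
$$zx=\sigma(x+C(2z-1))-Cz.$$

For the second part, put $b=\lceil\sqrt K\rceil$ and write $j=bj_1+j_0$. The first part computes $j_1$, then $j_0$, and the indicators of their values, with $O(b)$ nodes. Use gates to form $x_u=\mathbf 1[j_1=u]\,x$. The $b$ quantities
$$y_v=\sum_u\big(\alpha_{bu+v}\,x_u+\beta_{bu+v}\mathbf 1[j_1=u]\big)$$
are affine in existing nodes. Another $b$ gates select $y_{j_0}$.

To locate $x$ among intervals with endpoints $F_0<F_1<\cdots$, first compare it with the endpoints $F_{bu}$ to find $j_1$. Then compare it with the endpoints $F_{bj_1+v}$, which are affine in the indicators of $j_1$.

For the third part, divide $[0,1]$ into intervals whose lengths are the nonzero probabilities. If the uniform variable $U$ falls in interval $j$, output $j$ and
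$$\frac{U-F_j}{F_{j+1}-F_j}.$$
This leftover is uniform given $j$. Either of the first two parts computes both outputs.

To remove the steps, we follow Bailey and Telgarsky and replace $\mathbf 1[x>0]$ by $(\sigma(x)-\sigma(x-\delta))/\delta$. For each fixed input, the new network agrees exactly with the old one once $\delta$ is small enough. The replacements take values in $[0,1]$, so the output at input $x$ is bounded by $C(1+|x|)$ uniformly in $\delta$. Dominated convergence now gives convergence in both metrics. ∎
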